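# Explicit Acceleration of Gradient Descent in Narrow Linear Models by a Non-Scalar Imbalance

Claude

*Autonomous unpublished manuscript*

### Abstract

An imbalance between the two layers of a linear model can be fixed by the initialization or prescribed by a regularizer. We show that the second option can be exponentially faster than the first when the width is at most a small fraction of the dimension and the initialization is independent of the data. For a prescribed imbalance with $q$ distinct eigenvalues and a specially scaled small initialization, constant-step gradient descent approximately computes a block Krylov approximation of depth $q$. For any $m$-row matrix $Y$ with $\|Y\|\le1$, this gives spectral error $2\sigma_{r+1}(Y)+\xi$ with constant probability, at width $O(r\log m)$ and in $\mathrm{polylog}(m/\xi)$ iterations. On an explicit family with condition number $8\kappa$, our construction needs $O(\log^2(\kappa m))$ steps. Gradient flow needs time $\Omega(\kappa)$ on the same family, both without regularization and with any scalar prescribed imbalance.

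## 1 Introduction

Writing a linear model as a product $X=UV^T$ can change the speed at which it is learned, an effect called *implicit acceleration* (Arora et al., 2018). Tarmoun et al. (2021) trace this effect to the *imbalance* $U^TU-V^TV$, which gradient flow conserves. They also study the objective

$$F(U,V)=\tfrac12\|Y-UV^T\|_F^2+\tfrac18\|U^TU-V^TV-\Lambda\|_F^2,\tag{1}$$

where $U\in\mathbb R^{m\times k}$ and $V\in\mathbb R^{n\times k}$. They present the regularizer as an alternative to initializing with imbalance $\Lambda$, solve its flow exactly for *scalar* imbalance $\Lambda=\lambda I$, and report that this case reproduces their simulations of wide models. This leaves open whether the regularizer can do more than an initialization, and whether a general $\Lambda$ can do more than a scalar one.

Recent guarantees based on imbalance (Min et al., 2021; Zhang & Peyré, 2026) give rates independent of the spectrum of $Y$, but such rates require $k\ge\min(m,n)$. For narrow models, known bounds for unpreconditioned methods are polynomial in the condition number $\kappa$ (Table 1). Imbalance also helps when the width exceeds the rank (Xiong et al., 2024), whereas the balancing regularizer $\Lambda=0$ can give sublinear convergence (Chen et al., 2026).

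Table 1: Dependence of the iteration count on $\kappa=\sigma_1/\sigma_r$ when a narrow model factorizes a rank-$r$ matrix.

| | Method | Dependence |
|---|---|---|
| Ye & Du (2021) | gradient descent | polynomial |
| Ward & Kolda (2023) | alternating descent, data-dependent start | $\kappa^2$ |
| Xu et al. (2024) | momentum, data-dependent start | $\kappa$ |
| Tong et al. (2021) | preconditioning, data-dependent start | none |
| This work | gradient descent on (1), width $2r\le m/9$ | $\log^2\kappa$ |

In this paper, we answer both questions positively for narrow models. Our contributions are the following.

1. In Section 2, we prove a lower bound for all data-independent initializations. It covers unregularized gradient flow and the flow of (1) with any scalar imbalance.
2. In Section 3, we construct a non-scalar imbalance and an initialization for which both gradient flow and gradient descent on (1) build a block Krylov space.
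3. In Section 4, we deduce an exponential separation, and a low-rank approximation guarantee that needs no spectral gap or bound on $\kappa$. We know of no earlier such guarantee for unpreconditioned, constant-step gradient descent with a polylogarithmic iteration count.

Throughout, $\|\cdot\|$ is the spectral norm and $A=YY^T$.

## 2 Gradient Flow Dynamics with Implicit or Scalar Imbalance

The gradient flow of (1) is

$$\dot U=YV+\tfrac12U(\Lambda-U^TU-V^TV),\qquad \dot V=Y^TU-\tfrac12V(\Lambda+U^TU+V^TV).\tag{2}$$

We test it on a weak signal lying between a strong signal and a flat background.

**Definition 1 (Spiked data).** *For $\kappa\ge2$, let $Y=\Phi\Sigma\Psi^T$, where $\Phi,\Psi$ are independent Haar orthogonal $m\times m$ matrices and*
$$\Sigma=\operatorname{diag}\big(1,\tfrac1\kappa,\tfrac1{8\kappa},\dots,\tfrac1{8\kappa}\big).$$

Width two suffices to represent an approximation with error $1/(8\kappa)$. Neither an implicit nor a scalar imbalance finds one quickly (proof in Appendix A).

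**Proposition 1 (Lower bound).** *There is an absolute $c>0$ with the following property. Let $Y$ be spiked, let $1\le k\le cm$, and let $(U_0,V_0)$ be independent of $(\Phi,\Psi)$. With probability at least $0.9$,*
$$\|Y-U(t)V(t)^T\|\ge\frac1{2\kappa}\qquad\text{for all }t\le\kappa/3$$
*in each of these cases:*

- *(a) the flow (2) with $\Lambda=\lambda I$, simultaneously for all $\lambda\in\mathbb R$;*
- *(b) unregularized gradient flow;*
- *(c) unregularized gradient descent whose steps satisfy $\eta\max(\|U\|^2,\|V\|^2)\le1$, with $t$ the sum of the step sizes.*

The initial imbalance is arbitrary, and $\lambda$ may be chosen after seeing the data.

## 3 Gradient Dynamics with Non-Scalar Imbalance

We now split the hidden units into $q$ blocks of size $p$ and give the blocks slightly different imbalances.

**Definition 2 (Chebyshev imbalance).** *For $k=pq$ and $x_j=\cos\frac{(2j-1)\pi}{2q}$, let*
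$$\Lambda=\lambda\big(I_k-8\delta\operatorname{diag}(x_1,\dots,x_q)\otimes I_p\big).$$

The next statement is our main result (proof in Appendices B and C).

**Proposition 2 (Krylov dynamics).** *Let $q\ge2$, $0<\xi\le\frac12$ and $\ell=q\log q+\log(1/\xi)$. There are positive numbers $\lambda=e^{O(\ell)},\delta,\zeta,c_1,\dots,c_q$ and an integer $T=O(q^4\ell^2)$, depending only on $q$ and $\xi$, with the following property.*

*Let $k=pq\le m/9$, $\|Y\|\le1$, and $\Omega\in\mathbb R^{m\times p}$ with $\|\Omega\|\le1$. Let $\Theta=[\Theta_1,\dots,\Theta_q]$ have independent $\mathcal N(0,1/m)$ entries. Run $T$ steps of gradient descent on (1), with the Chebyshev imbalance and step size $1/(4\lambda)$, from*
$$U_0=\big[c_1(\Omega+\zeta\Theta_1),\dots,c_q(\Omega+\zeta\Theta_q)\big],\qquad V_0=0.$$
*With probability at least $1-2e^{-m/8}$, we have $\|U\|^2+\|V\|^2\le2\lambda$ throughout, and the orthogonal projector $\Pi$ onto the columns of $U_T$ satisfies*
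$$\|U_TV_T^T-\Pi Y\|\le\xi,\qquad \|(I-\Pi)A^l\Omega\|\le\xi\quad(0\le l<q).\tag{3}$$
*The same holds, with adjusted $\lambda$ and $c_j$, for gradient flow at time $T/(4\lambda)$.*

**Mechanism.** While the weights are small, block $j$ grows roughly along $e^{t_jA}\Omega$, where $t_j$ depends on its imbalance. These blocks are almost parallel, but their divided differences approximate multiples of $\Omega,A\Omega,\dots,A^{q-1}\Omega$. The regularizer then amplifies the differences until all columns are orthogonal.

The difficulty is that the drift caused by $Y$ is far larger than the differences that must survive. With Chebyshev nodes, this drift amounts to a small mixing of the blocks, which a matrix Lyapunov function controls.

## 4 Explicit Acceleration

Combining (3) with the polynomial filtering argument for block Krylov methods (Musco & Musco, 2015) gives two corollaries, proved in Appendix D. In both, all parameters and the initialization are independent of the realization of $Y$.

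**Corollary 1 (Low-rank approximation).** *Let $\|Y\|\le1$, $r\ge1$ and $0<\xi\le\frac12$. Provided $k\le m/9$, the method of Proposition 2 achieves each of the following with probability at least $0.95-2e^{-m/8}$.*

- *(a) If $\operatorname{rank}Y\le r$, then $\|Y-U_TV_T^T\|\le\xi$ with $k=2r$ and $T=O(\log^2(m/\xi))$.*
- *(b) For any $Y$ and $0<\gamma\le1$,*
$$\|Y-U_TV_T^T\|\le(1+\gamma)\sigma_{r+1}(Y)+\xi$$
*with $k=rq$, $q=O(\gamma^{-1/2}\log(2m/\gamma))$ and $T=O(q^6\log^2(q/\xi))$.*

**Corollary 2 (Separation).** *For spiked data with $m\ge27$, the method with $k=3$ reaches error at most $1/(4\kappa)$ in $T=O(\log^2(\kappa m))$ steps, with probability at least $0.9$. Its gradient flow version does so at time $T/(4\lambda)$.*

We note the scope of these results.

- The gain is not a rescaling of time. The Hessian is $O(\lambda)$ along the flow, so time multiplied by curvature is still $O(\log^2(\kappa m))$.
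- The equivalence proved by Tarmoun et al. assumes that the initial imbalance equals $\Lambda$. Our initialization is far from that set.
- The guarantees concern iterate $T$, not the asymptotic rate, and the output has rank up to $k$. We assume exact arithmetic and use an exponentially small initialization. Running a Krylov method directly takes fewer iterations.
- For scalar regularization, our lower bound is proved for the flow only.

Breaking a rotational symmetry with unequal weights is an old device for separating eigenvectors at equilibrium (Brockett, 1991). Here it separates powers of $YY^T$ during the transient.

## 5 Conclusion

For narrow models with data-independent initialization, prescribing an imbalance can be exponentially faster than conserving one. The exactly solvable scalar flow misses this effect, while three distinct eigenvalues already exhibit it. We have not optimized the exponents in Proposition 2, and we do not know whether the effect extends to partially observed data.

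## A Proof of the Lower Bound

We use the following fact (Davidson & Szarek, 2001). For a standard Gaussian $a\times b$ matrix with $a\ge b$, each of the bounds
$$\sigma_{\min}\ge\sqrt a-\sqrt b-u,\qquad \sigma_{\max}\le\sqrt a+\sqrt b+u\tag{4}$$
fails with probability at most $e^{-u^2/2}$.

**Test vectors.** Replace $U,V,Y$ by $\Phi^TU,\Psi^TV,\Sigma$. The columns of $U_0$ and $V_0$ then lie in two independent uniform $k$-dimensional subspaces. Realize these as the column spaces of independent standard Gaussian matrices $\Gamma_1,\Gamma_2$.

For small $c$, Markov's inequality and (4) give two bounds with joint probability at least $0.9$. The second row of $[\Gamma_1,\Gamma_2]$ has norm at most $\sqrt{40k}$, and its last $m-2$ rows have smallest singular value at least $\sqrt m/2$. For any $|\alpha_1|,|\alpha_2|\le12$, solving a linear system now gives $y\in\mathbb R^{m-2}$ with
$$(0,\alpha_1,y^T)U_0=0,\qquad(0,\alpha_2,y^T)V_0=0,\qquad\|y\|\le24\sqrt{40k/m}\le\tfrac14.\tag{5}$$
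Write $z=(0,1,y^T)^T/\sqrt{1+\|y\|^2}$.

**Scalar imbalance.** By exchanging $U$ and $V$, assume $\lambda\ge0$. Following Tarmoun et al., stack the factors into $R$, so that $\dot R=\tilde SR-\frac12RR^TR$ with
$$\tilde S=\begin{pmatrix}\lambda I/2&\Sigma\\ \Sigma&-\lambda I/2\end{pmatrix}.$$
Then $R(t)=e^{t\tilde S}R_0Q(t)$, where $\dot Q=-\frac12QR^TR$ and $Q(0)=I$. Hence row $i$ of $U(t)$ is $(a_iU_{0,i}+b_iV_{0,i})Q(t)$, with
$$a_i=\cosh(ts_i)+\frac\lambda2\frac{\sinh(ts_i)}{s_i},\qquad b_i=\sigma_i\frac{\sinh(ts_i)}{s_i},\qquad s_i=\sqrt{\sigma_i^2+\lambda^2/4}.$$

We have $0\le s_2-s_3\le1/\kappa$. Passing from $s_3$ to $s_2$ therefore multiplies both $\cosh(ts)$ and $\sinh(ts)/s=\int_0^t\cosh(us)\,du$ by at most $e^{t/\kappa}$. For $0<t\le\kappa/3$, the ratios $\alpha_1=a_2/a_3$ and $\alpha_2=b_2/b_3$ are thus at most $8e^{1/3}<12$.

With these ratios, (5) gives $z^TU(t)=0$. The error is then at least $\|z^T\Sigma\|\ge1/(2\kappa)$. The case $t=0$ follows by continuity.

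**No regularization.** Take $\alpha_1=\alpha_2=1$. Put $x=U^Tz$ and $w=\Sigma z$, so $x(0)=0$ and $\|w\|\le1/\kappa$. Along the flow,
$$\tfrac d{dt}\|x\|^2=2\langle Vx,w-Vx\rangle\le\|w\|^2.$$
For a step with $\eta\|V\|^2\le1$,
$$\|x^+\|^2-\|x\|^2\le2\eta\langle Vx,w-Vx\rangle+\eta\|w-Vx\|^2\le\eta\|w\|^2.$$
The same bounds hold for $V^Tz$. Hence $|z^TUV^Tz|\le t/\kappa^2\le1/(3\kappa)$. Since $z^T\Sigma z\ge16/(17\kappa)$, the error exceeds $1/(2\kappa)$. ∎

## B Exponentials at Chebyshev Nodes

Let $e(b)$ be the row vector $(e^{x_1b},\dots,e^{x_qb})$. We write $\equiv$ for equality of power series modulo $b^q$.

**Lemma 3.** *There is a matrix $D$ with $\|D\|\le q^2$ such that $b\,e(b)\equiv e(b)D$. Moreover:*

- *(a) For $0\le l<q$, we have $b^l\equiv e(b)y_l$ for a vector with $\|y_l\|\le\sqrt2\,q^{2l}$.*
- *(b) Suppose $g_1,\dots,g_q$ have real Taylor coefficients and are holomorphic and bounded by $\alpha$ on $|b|\le2q^2$. Then $(e^{x_jb}g_j(b))_j\equiv e(b)P$ for a real matrix with $\|P\|\le2\alpha$.*

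*Proof.* Let $D$ send the row of values of a polynomial of degree less than $q$ at the nodes to the row of values of its derivative. Applying this to $x^l/l!$ proves the congruence.

For the uniform probability measure on the nodes, the Chebyshev polynomials $\mathsf T_0,\dots,\mathsf T_{q-1}$ are orthogonal, with squared norms $1,\frac12,\dots,\frac12$. Also $\mathsf T_l'=2l(\mathsf T_{l-1}+\mathsf T_{l-3}+\cdots)$, where any $\mathsf T_0$ term is halved. So $\mathsf T_l'$ has squared norm $l^3$, and $\|D\|_F^2=\sum_{l<q}2l^3\le q^4$.

Expanding in the same basis gives $|f(0)|^2\le2\sum_jf(x_j)^2$ when $\deg f<q$. Evaluation at zero is therefore represented by a vector $y_0$ of norm at most $\sqrt2$. Taking $y_l=D^ly_0$ proves (a).

For (b), write $g_j=\sum_dg_{jd}b^d$ and take $P=\sum_{d<q}D^d\operatorname{diag}_j(g_{jd})$. Cauchy's estimate gives $\|P\|\le\alpha\sum_d2^{-d}$. ∎

By the Schwarz lemma, the remainder in each congruence is at most $|b|^q$ times its maximum on the unit circle, for $|b|\le1$. On that circle $\|e(b)\|\le3\sqrt q$. We will substitute a symmetric matrix for $b$, and $D,P,y_l$ will act on blocks through $\otimes I_p$.

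## C Proof of Proposition 2

### C.1 Parameters and scaling

We treat all step sizes $h/(4\lambda)$ with $1/h\in\mathbb N$. Taking $h=1$ gives the claim for gradient descent, and $h\to0$ gives the flow. Each step advances a scaled time $t$ by $h$.

Choose a small absolute constant $\theta$, then a large absolute constant $K$. Until the final count of steps, constants in $O(\cdot)$ are absolute and independent of $\theta,K,h$. Set
$$\tau=e^{-K\ell},\quad\rho=\tau^q,\quad\zeta=\tau^{q-1/2},\quad L_1=\lceil36qK\ell\rceil,\quad\delta=\theta/L_1,\quad L=\lceil q^2/\delta^2\rceil,$$
and $T=L+L_1$. For large $K$,
$$q^2\delta\le\theta,\qquad\tau^{1/4}\le\theta\,\xi\,\delta\,q^{-2q}.\tag{6}$$
Let $\mu=\frac18$, $\mu_j=\mu-\delta x_j$, $M=\operatorname{diag}(\mu_j)\otimes I_p$, and
$$\chi(s)=\frac{\log(1+hs)}h,\qquad\beta=\frac{1+2h\mu}{2\mu^2(1+h\mu)^2},\qquad N=\beta\delta L,\qquad\epsilon^2=\frac\tau N,\qquad\lambda=\frac1{4\epsilon}.$$
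Then $31\le\beta\le32$, $q^2/N\le\delta$, $L\epsilon^2\le\tau/\delta$, and $\Lambda=2M/\epsilon$.

By (2), the iterates have the form $U=\sqrt{2/\epsilon}\,W$ and $V=\sqrt{2\epsilon}\,Y^TC$, where
$$W^+=W\big(I+h(M-\tilde G)\big)+h\epsilon^2AC,\qquad C^+=C\big(I-h(M+\tilde G)\big)+hW.\tag{7}$$
Here $G=W^TW$ and $\tilde G=G+\epsilon^2C^TAC$. The product is $UV^T=2WC^TY$. We start with $C=0$ and with block $j$ of $W$ equal to $\rho e^{-\chi(\mu_j)L}(\Omega+\zeta\Theta_j)$. This defines $c_j$.

Put $\psi(\nu,a)=\chi(\sqrt{\nu^2+a})-\chi(\nu)$. This function is holomorphic and bounded on a fixed neighborhood of $(\mu,0)$, uniformly in $h$. Define
$$\Omega'=e^{L\psi(\mu,\epsilon^2A)}\Omega=\Omega+O(\tau/\delta),\qquad B=\big[e^{x_1\tau A}\Omega',\dots,e^{x_q\tau A}\Omega'\big]+\zeta\Theta.$$

Project $\Theta$ onto an $(m-k)$-dimensional subspace orthogonal to the columns of the first summand. Applying (4) with $u=\sqrt m/2$ to $\Theta$ and to this projection shows that, with probability at least $1-2e^{-m/8}$,
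$$\|\Theta\|\le2,\qquad\sigma_{\min}(B)\ge\zeta/10.\tag{8}$$
We work on this event. Lemma 3 with $b=\tau A$, together with (6), gives
$$\epsilon^2AB=BD/N+O(\delta\zeta),\qquad\|D/N\|\le\delta.\tag{9}$$

**A priori bounds.** At all times,
$$\|W\|\le\sqrt\mu+O(\delta),\qquad\|C\|\le5.\tag{10}$$
We verify this by induction. The map $s\mapsto s+hs(\mu-s^2)$ is increasing on $[0,\frac12]$ and lowers $\sqrt\mu+d$ by at least $2h\mu d$. The update of $W$ applies this map to the singular values, up to an error $O(h\delta)$. This preserves the first bound with $d=O(\delta)$. The second follows from $\|I-h(M+\tilde G)\|\le1-h/10$ and $\|W\|\le\frac12$.

In particular, $\tilde G=G+O(\epsilon^2)$ and $\|U\|^2+\|V\|^2\le2\lambda$.

### C.2 The linear phase

We claim that at time $L$,
$$W=\rho\big(BP_0+O(\theta\zeta)\big),\qquad C=\rho\big(BP_0'+O(q\zeta)\big),\tag{11}$$
for matrices $P_0=I+O(\theta)$ and $P_0'=O(1)$.

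First omit $\tilde G$ from (7). Let $a$ stand for $\epsilon^2A$ and let $s=\sqrt{\mu_j^2+a}$. Block $j$ of $(W,C)$ is obtained from the initial block of $W$ by the multipliers
$$w_j=\frac{s+\mu_j}{2s}(1+hs)^{t/h}+\frac{s-\mu_j}{2s}(1-hs)^{t/h},\qquad w_j'=\frac{(1+hs)^{t/h}-(1-hs)^{t/h}}{2s}.$$
Since $\psi(\nu,0)=0$ and $\partial_\nu\partial_a\psi(\mu,0)=-\beta$,
$$\psi(\mu_j,a)-\psi(\mu,a)=\beta\delta x_ja+O\big(\delta|a|(\delta+|a|)\big).$$

Let $b=Na$ be complex with $|b|\le2q^2$, so that $|a|\le2\delta$. The remainder above, multiplied by $L$, is $O(q^2\delta)=O(\theta)$. Also $s-\mu_j=O(\delta)$ and $|1-hs|\le|1+hs|$. At $t=L$ we obtain
$$e^{-\chi(\mu_j)L}(w_j,w_j')=e^{L\psi(\mu,a)}e^{x_jb}\big(1+O(\theta),\,O(1)\big),$$
where the last two factors are holomorphic in $b$.

Lemma 3(b) now supplies $P_0$ and $P_0'$ for the part of the solution coming from $\Omega$, with remainder $O(\rho\sqrt q\,\tau^q)$. For $0\le a\le\epsilon^2$, the normalized multipliers are $1+O(\tau/\delta)$ and $O(1)$. So the noise contributes $\rho\zeta(\Theta+O(\sqrt q\,\tau/\delta))$ to $W$ and $O(\rho\sqrt q\,\zeta)$ to $C$. By (6), this proves (11) for the linear system.

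Now restore the cubic terms. Let $\chi_-,\chi_+$ be the smallest and largest of the $\chi(\mu_j)$, and put $n_t=q\rho e^{-\chi_-(L-t)}$. The linear solution is $O(n_t)$, and its propagator over a time $t\le L$ is $O(qe^{\chi_+t})$.

As long as the true solution stays within $n_t$ of the linear one, the cubic terms are $O(n_t^3)$. Variation of constants bounds the deviation by
$$O(q)\sum_{u<t}h\,e^{\chi_+(t-u)}n_u^3=O(qn_t^3),$$
because $3\chi_--\chi_+\ge\frac15$. By (6), this is smaller than $n_t$, which closes the induction. At time $L$ the deviation is $O(q^4\rho^3)=O(\rho\theta\zeta)$. This proves (11).

### C.3 The nonlinear phase

Reset the clock so that $0\le t\le L_1$, and let $\rho_t=\rho e^{\chi(\mu)t}$. Starting from $P_0,P_0'$, define $k\times k$ matrices by
$$\begin{aligned}(1+h\mu)P^+&=P\big(I+h(M-\tilde G)\big)+h(D/N)P',\\ (1+h\mu)P'^+&=P'\big(I-h(M+\tilde G)\big)+hP,\end{aligned}$$
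where $\tilde G$ is taken from the true trajectory.

We have $\|I+h(M-\tilde G)\|\le1+h\mu+h\delta$. Hence $\max(\|P\|,\|P'\|/10)$ grows by at most a factor $1+11h\delta$ per step. Since $\delta L_1=\theta$, both matrices remain $O(1)$.

By (7) and (9), the errors $E=W/\rho_t-BP$ and $E'=C/\rho_t-BP'$ satisfy
$$\begin{aligned}\|E^+\|&\le(1+h\delta)\|E\|+h\epsilon^2\|E'\|+O(h\delta\zeta),\\ \|E'^+\|&\le(1-h/10)\|E'\|+h\|E\|.\end{aligned}$$
Using (11) and $q\epsilon^2\le\delta$, we get $E'=O(q\zeta)$ and
$$W=\rho_t(BP+E),\qquad E=O(\theta\zeta).\tag{12}$$

**A Lyapunov bound.** We show that $P$ can become small only in directions where $W$ is large:
$$Z:=P^TP+16G\succeq\tfrac34I\qquad(0\le t\le L_1).\tag{13}$$
With $H=I-hG/(1+h\mu)$, the updates read
$$P^+=PH+O(h\delta),\qquad W^+=(1+h\mu)WH+O(h\delta).$$
Since $16(1+h\mu)^2\ge16+4h$,
$$Z^+\succeq H(Z+4hG)H-O(h\delta)I.$$
Suppose $Z\succeq zI$ with $0\le z\le1$. The matrices $H$ and $G$ commute, and $(1+4y)(1-y)^2\ge1$ on $[0,\frac14]$. Therefore
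$$H(Z+4hG)H\succeq zH(I+4hG)H\succeq zI.$$
Initially $Z\succeq(1-O(\theta))I$, and the total loss over the phase is $O(\delta L_1)=O(\theta)$. This proves (13).

### C.4 Capturing the Krylov vectors

Since $\chi(\mu)>\frac19$, we have $\rho_t\ge\tau^{-q}$ for $t\ge L_1/2$. Each step multiplies $\rho_t$ by at most $\frac98$. So at some earlier time, $\rho_t$ lies between $\tau^{3/4-q}$ and $2\tau^{3/4-q}$.

At that time $\rho_tE=O(\tau^{1/4})$. By (12) and (13),
$$P^T(I+16\rho_t^2B^TB)P\succeq\tfrac12I.$$
Hence $P$ is invertible, and for every $y$,
$$\|P^{-1}y\|^2\le2\|y\|^2+32\rho_t^2\|By\|^2.\tag{14}$$

Fix $l<q$ and take $y=\tau^{-l}y_l\otimes I_p$. Lemma 3(a) and (6) give
$$\|y\|\le q^{2q}\tau^{1-q}\le\rho_t,\qquad By=A^l\Omega+O(q^{2q}\tau^{1/2}+\tau/\delta)=A^l\Omega+O(\tau^{1/4}).$$
By (14), the matrix $x=P^{-1}y/\rho_t$ has norm $O(1)$. By (12), it satisfies $Wx=A^l\Omega+O(\tau^{1/4})$.

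At later steps set $x^+=(I+h(M-\tilde G))^{-1}x$. By (10), each step multiplies $\|x\|$ by at most $1+O(h\delta)$, so $x$ remains $O(1)$. By (7), $W^+x^+=Wx+O(h\epsilon^2)$. The total drift is $O(L_1\epsilon^2)=O(\tau)$. Thus at the final time
$$\|(I-\Pi)A^l\Omega\|=O(\tau^{1/4})\le\xi.$$

### C.5 Convergence to the projection

For $t\ge L_1/2$, equations (8), (10) and (12) give
$$\|P\|\le\frac{10}\zeta\Big(\frac1{2\rho_t}+O(\theta\zeta)\Big)\le\tfrac12.$$
Hence $G\succeq I/32$ by (13).

Put $\Delta=M-G$. Both $\|\Delta\|$ and $\|G\|$ are at most $\frac17$, and
$$\Delta^+=\tfrac12(I-2hG)\Delta+\tfrac12\Delta(I-2hG)-h^2\Delta G\Delta+O(h\epsilon^2).$$
Since $\frac1{16}-\frac1{49}>\frac1{25}$, this yields
$$\|\Delta^+\|\le(1-h/25)\|\Delta\|+O(h\epsilon^2).$$
Similarly, $J=C-\frac12WM^{-1}$ satisfies
$$J^+=J(I-2hM)+h\,O(\|\Delta\|+\epsilon^2).$$
At the final time, both $\Delta$ and $J$ are therefore $O(e^{-L_1/50}+\epsilon^2)=O(\tau)$. It follows that
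$$2WC^T=WG^{-1}W^T+O(\tau)=\Pi+O(\tau),$$
which completes (3). With $\theta$ and $K$ fixed, $T=O(q^2L_1^2)=O(q^4\ell^2)$ and $\log\lambda=O(\ell)$.

**Gradient flow.** As $h\to0$, the parameters converge and the bounded Euler iterates converge to the flow. With probability at least $1-2e^{-m/8}$, the event (8) holds for infinitely many $h$. Along that subsequence the final Gramian satisfies $G\succeq I/32$, so the projectors converge too. All conclusions pass to the limit. ∎

## D Proofs of the Corollaries

Let $\phi_i$ denote the left singular vectors of $Y$.

**Corollary 1.** Take $p=r$ and $\Omega=\Gamma/\|\Gamma\|$, with $\Gamma$ standard Gaussian. Put $\Omega_1=[\phi_1,\dots,\phi_r]^T\Omega$. The inverse of a standard Gaussian $r\times r$ matrix has norm at least $u$ with probability at most $2.35\sqrt r/u$ (Sankar et al., 2006). Together with (4), this gives $\|\Omega_1^{-1}\|\le300m$ with probability at least $0.95$. We apply Proposition 2 with an accuracy $\xi'$ chosen below.

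For (a), take $q=2$. Since $A\Omega\Omega_1^{-1}=[\sigma_1^2\phi_1,\dots,\sigma_r^2\phi_r]$,
$$\|(I-\Pi)Y\|^2\le\|(I-\Pi)A\|\le300m\xi'.$$
The choice $\xi'=\xi^2/(1200m)$ proves the claim.

For (b), let $s=\max(\sigma_{r+1},\xi/4)$, $f(x)=\mathsf T_{q-1}(x/s^2)$ and $\xi'=(\xi^2/48)^q$. The absolute values of the coefficients of $f$ sum to at most $(3/s^2)^q$. Hence $\|(I-\Pi)f(A)\Omega\|\le1$.

Since $|f|\le1$ on $[0,s^2]$, column $i$ of $f(A)\Omega\Omega_1^{-1}$ is within $300m$ of $f(\sigma_i^2)\phi_i$. Therefore
$$|f(\sigma_i^2)|\,\|(I-\Pi)\phi_i\|\le600m\qquad(i\le r).$$
If $\sigma_i^2\ge(1+\gamma)s^2$, the inequality $\mathsf T_d(y)\ge\frac12(y+\sqrt{y^2-1})^d$ gives
$$f(\sigma_i^2)\ge\frac{\sigma_i}{2s}(1+\sqrt\gamma)^{q-2}.$$
A suitable $q=O(\gamma^{-1/2}\log(2m/\gamma))$ then ensures $\sigma_i\|(I-\Pi)\phi_i\|\le\gamma s/(2m)$ for all such $i$.

The remaining part of $Y$ has norm at most $(1+\gamma/2)s$. The total error is thus at most
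$$(1+\gamma)s+\xi'\le(1+\gamma)\sigma_{r+1}+\xi.$$
Here $\ell=O(q\log(q/\xi))$, which gives the bound on $T$. ∎

**Corollary 2.** Take $p=1$, $q=3$ and a fixed unit vector $\Omega$. With probability at least $0.98$, we have $|\phi_i^T\Omega|\ge1/(100\sqrt m)$ for both $i=1,2$.

The matrix $A$ has three distinct eigenvalues. Their quadratic Lagrange polynomials have coefficients $O(\kappa^2)$, and the first two send $\Omega$ to $(\phi_i^T\Omega)\phi_i$. By (3),
$$\|Y-U_TV_T^T\|\le\frac1{8\kappa}+O(\kappa^2\sqrt m\,\xi).$$
Take $\xi$ to be a small constant multiple of $\kappa^{-3}m^{-1/2}$, so that $T=O(\log^2(\kappa m))$. The total failure probability is at most $0.02+2e^{-27/8}<0.1$. ∎
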